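# Limits of Structural Vulnerability Assessment via Local Cuts on the Sparse Metric

Claude

*Autonomous unpublished manuscript*

**Abstract**—The sparse metric of Dinh and Thai is a mixed integer formulation of the β-vertex disruptor problem. It is obtained from an integer program by discarding triangle inequalities and making the distance variables continuous. Neither change affects the optimum or the linear programming bound. We show that the second change limits what branch-and-cut can achieve.

Fix $0<\beta<1$, and call a valid inequality *$r$-local* if it involves at most $r$ of the $n$ nodes. On a random regular graph of fixed degree at least three, allow the sparse metric all its $r$-local inequalities, all vertex-cut inequalities, and a search tree with $2^r$ leaves and arbitrary integer disjunctions. With high probability, its bound stays a factor $\Omega(\log(n/r)/\log\log(n/r))$ below the optimum, for every $r$ up to a small constant fraction of $n$. With integer distances, the $r$-local inequalities alone leave a gap of $\Theta(\log n/\log r)$ for $\ln^3n\le r\le\sqrt n$. On Erdős–Rényi graphs of constant edge probability, with high probability, the smallest tree that proves optimality for the sparse metric has the same exponential growth rate as plain enumeration, while the integer program has a tree of polynomial size.

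## I. INTRODUCTION

An operator who declares a power grid or a communication network safe is claiming that no small set of failures can break it apart. A heuristic can find an attack, but only a lower bound can support such a claim. The β-vertex disruptor problem [2] makes the question precise. It asks for the fewest nodes whose removal leaves at most a fraction β of all node pairs connected.

The problem has an integer program $\mathrm{IP}_{vd}$, modeled on [3], with a binary variable for each node and a binary distance for each pair. Dinh and Thai [1] replaced it by the *sparse metric* $\mathrm{MIP}_{vd}$, which has $O(mn)$ constraints on a connected network with $m$ edges, and only $n$ integer variables. They proved that the optimum and the linear programming (LP) bound are unchanged. They also added *vertex-cut* (VC) inequalities and reported large speedups. It is natural to ask how much further better cuts and better branching can take this formulation.

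In this paper, we answer the question for two models of random networks and for all cuts that involve a limited number of nodes. The parameter β is fixed, and the following statements hold with high probability.

- On random regular graphs of fixed degree at least three, the optimum is $\Theta(n)$ and the LP bound is $\Omega(n/\log n)$. All VC inequalities, all valid inequalities of $\mathrm{MIP}_{vd}$ on $n^{0.99}$ nodes, and a tree with $2^{n^{0.99}}$ leaves together give only $O(n\log\log n/\log n)$. A bound within a constant factor of the optimum requires cuts on $\Omega(n)$ nodes or $2^{\Omega(n)}$ leaves (Theorem 1).
- On the same graphs, $O(n^2)$ valid inequalities of $\mathrm{IP}_{vd}$, each on at most $n^{0.01}$ nodes, give a bound of $\Omega(n)$ without branching (Theorem 2).
- On Erdős–Rényi graphs of constant edge probability, one of the test families in [1], the smallest tree that solves $\mathrm{MIP}_{vd}$ has $2^{(H_2(\sqrt\beta)+o(1))n}$ leaves, even with VC inequalities and all cuts on $o(n)$ nodes. Here $H_2$ is the binary entropy. Polynomially many leaves suffice for $\mathrm{IP}_{vd}$ (Theorem 3).

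Exponential lower bounds for trees with general disjunctions begin with Dadush and Tiwari [4], whose results include a compact mixed integer program that needs $2^n/n$ leaves. Dey, Dubey and Molinaro [5] treat constructed packing, covering and traveling salesman instances, and a perturbed cross-polytope. Gläser and Pfetsch [6] obtain bounds of the form $2^{n^{\Omega(1)}}$ for compact pure integer programs, including random formulas. It is also known that auxiliary binary variables can shrink trees exponentially on constructed instances [7]. Our separations hold for typical unit-cost networks and survive the addition of all local cuts. As in the hiding-set method (see [6]), we bound the number of 0/1 points that can share a leaf.

Local inequalities on sparse random graphs were studied by Arora, Bollobás, Lovász and Tourlakis [8] for vertex cover. For maximum cut, Charikar, Makarychev and Makarychev [9], [10] showed that inequalities on a sufficiently small power of $n$ nodes are weak, and O'Donnell and Schramm [11] showed that a larger power can be strong (see also [12]). Theorem 2 adapts these two methods to disruptors, and Lemma 3 is a node version of a construction in [10]. The new phenomenon is that continuous distances move the threshold from a small power of $n$ to a linear number of nodes. Lemma 2 isolates the reason.

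*Organization.* Section II defines the formulations and search trees. Section III proves the lower bound for the sparse metric, and Section IV treats integer distances. Section V is a case study of Erdős–Rényi networks. Section VI concludes.

## II. PRELIMINARIES

Let $G=(V,E)$ be an undirected graph with $n$ nodes, and let $\mathcal P(G)$ be its number of connected pairs. A set $D$ is a β-vertex disruptor if $\mathcal P(G-D)\le\beta\binom n2$. The minimum size of a disruptor is OPT. Throughout, $\beta\in(0,1)$ is fixed, and "with high probability" means with probability tending to 1 as $n\to\infty$.

The program $\mathrm{IP}_{vd}$ minimizes $\sum_i s_i$ over binary variables $s_i$ and $d_{ij}=d_{ji}$, subject to

$$d_{ij}\le s_i+s_j,\qquad (i,j)\in E,\tag{1}$$

$$d_{ij}\le d_{ik}+d_{kj},\qquad i,j,k\text{ distinct},\tag{2}$$

$$s_i\le d_{ij},\qquad i\ne j,\tag{3}$$

$$\sum_{i<j}d_{ij}\ge(1-\beta)\binom n2.\tag{4}$$

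The sparse metric $\mathrm{MIP}_{vd}$ allows $d_{ij}\in[0,1]$. It keeps (2) only for the neighbors $k$ of whichever of $i,j$ has the smaller degree. Our lower bounds remain true if all of (2) is restored, so they are due to the continuous distances.

We freely switch to the coordinates $x_i=1-s_i$ and $y_{ij}=1-d_{ij}$. In these coordinates, the VC inequality for a set $S$ that separates $u,v\notin S$ reads

$$y_{uv}\le\sum_{w\in S}x_w.\tag{5}$$

An *$r$-local cut* of a formulation is a linear inequality that holds for all its feasible solutions and uses only variables $s_i,d_{ij}$ with $i,j$ in one set of at most $r$ nodes. We always take $r\ge3$.

A *search tree* branches on disjunctions $\pi z\le\pi_0$ or $\pi z\ge\pi_0+1$, where $z$ is the vector of integer variables and $\pi,\pi_0$ are integral. The relaxation at a leaf consists of the LP relaxation, the permitted cuts, and the branching constraints above the leaf. The tree *proves the bound $t$* if every leaf is *closed*, meaning that its relaxation has no point with $\sum_i s_i\le t$. It *solves* the instance if it proves the bound $\mathrm{OPT}-1$.

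Permitted cuts are free of charge. Any Chvátal–Gomory cut in the integer variables is also available at the cost of one leaf, since it is a branching step with an empty child. Our lower bounds do not cover other cuts, such as cuts in the distances that are valid only in a subtree.

For $R\subseteq V$, let $\mathcal M(R)$ be the set of solutions of (1)–(3) for $G[R]$ with $s$ binary and $d$ in $[0,1]$. Let $\mathcal I(R)$ be its subset with $d$ binary. A point is *$r$-locally mixed* if its restriction to every set $R$ of at most $r$ nodes lies in $\operatorname{conv}\mathcal M(R)$. It is *$r$-locally integral* if the same holds with $\mathcal I(R)$.

*Lemma 1:* Let $\binom r2\le\beta\binom n2$. An $r$-locally mixed point satisfies (1)–(3) and all $r$-local cuts of $\mathrm{MIP}_{vd}$. An $r$-locally integral point also satisfies all $r$-local cuts of $\mathrm{IP}_{vd}$.

*Proof:* Each constraint in (1)–(3) involves at most three nodes. A member of $\mathcal M(R)$ or $\mathcal I(R)$ extends to a solution of (1)–(4) by setting all remaining $s_i$ and $d_{ij}$ to 1. Hence it satisfies every cut of the corresponding formulation on $R$, and so do convex combinations. ■

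## III. LOWER BOUNDS FOR THE SPARSE METRIC

We proceed in three steps.

- VC inequalities by themselves never raise the bound (Proposition 1).
- On a locally sparse graph, a point of small cost satisfies all local cuts (Lemmas 2–4).
- This point can be moved into some leaf of every small tree (Theorem 1).

### A. Vertex-Cut Inequalities

*Proposition 1:* If $(s,d)$ satisfies the LP relaxation of $\mathrm{MIP}_{vd}$, then some $(s,d^*)$ with $d^*\ge d$ satisfies (1)–(5). Thus adding only VC inequalities changes the bound at no node of a search tree for $\mathrm{MIP}_{vd}$.

*Proof:* Give each edge $(i,j)$ the length $s_i+s_j$. Let $d^*$ be the shortest-path distance truncated at 1. It satisfies (1)–(3).

As in [1], $d_{ij}$ is at most the length of any simple path from $i$ to $j$. For a single edge this is (1). For a longer path, the formulation contains (2) with $k$ equal to the second or the penultimate node, and induction applies. Hence $d^*\ge d$, and (4) holds.

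If $S$ separates $u$ from $v$, every path between them contains some $w\in S$ and has length at least $s_w$. This gives (5). ■

### B. Local Cuts

Let $G$ have maximum degree at most $\Delta\ge3$, and put $\theta=4^{-\Delta}$ and $\kappa=\theta^3/32$. The next lemma corrects errors in all the distances at once. With continuous distances, the size of the error that it can correct does not depend on the number of nodes.

*Lemma 2:* Let $|R|\le r$. Suppose that $x_i=\theta$ and $0\le y_{ij}\le\eta$ for all $i,j\in R$. If $\eta\le\kappa$, then $(x,y)\in\operatorname{conv}\mathcal M(R)$. If $\eta\le\kappa/r$, then $(x,y)\in\operatorname{conv}\mathcal I(R)$.

*Proof:* Choose $A\subseteq R$ uniformly at random. A given edge $e$ is a component of $G[A]$ with some probability $\pi_e\ge\theta$, and a given node $v$ with some probability $\pi_v\ge\theta$. Two given nonadjacent nodes are both components with probability at least $\theta/4$.

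Independently, keep each single-edge component $e$ with probability $y_e/\pi_e$, and each single-node component $v$ with probability

$$\Big(\theta-\sum_{e\ni v}y_e\Big)\Big/\pi_v\ \in[\theta/2,1],$$

where the sum is over edges of $G[R]$. Remove all other nodes. Every node is kept with probability $\theta$, and both ends of an edge $e$ are kept with probability $y_e$. Two nonadjacent nodes $i,j$ are both kept as single nodes with some probability $\omega_{ij}\ge\theta^3/16=2\kappa$.

Assign distance 0 to each kept edge, distance $1-y_{ij}/\omega_{ij}\ge1/2$ to two kept single nodes, and distance 1 to all other pairs. Constraints (1) and (3) hold. On the right side of (2), either both terms are at least $1/2$, or one is 0 and the other is 1. We obtain a random member of $\mathcal M(R)$ with mean $(x,y)$.

For the second claim, split the pairs of $R$ into $r$ matchings and choose one uniformly. Give two kept single nodes $i,j$ distance 0 with probability $ry_{ij}/\omega_{ij}$ if they are matched, and distance 1 in all other cases. The result lies in $\mathcal I(R)$ and has the same mean. ■

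*Lemma 3:* Let $L$ be a positive integer, and let $0<q<1$ satisfy $(1-q)^L\le1/2$. Let $F$ be a graph with no cycle shorter than $3L$, in which every node set $U$ spans at most $(1+\frac1{10L})|U|$ edges. There is a random node set $A$ such that $F[A]$ is always a forest, and every path with $k\le L$ nodes lies in $A$ with probability exactly $(1-q)^k$.

*Proof:* We use induction on the number of nodes. If some node $v$ has degree at most 1, take the set for $F-v$ and add $v$ independently with probability $1-q$. This works because $v$ lies on no cycle and can only be an end of a path.

Otherwise we claim that $F$ has a path $Q$ of $3L$ nodes, all of degree 2. This is clear if some component is a cycle. If none is, suppress the nodes of degree 2. The resulting multigraph has $n'$ nodes and $m'\ge3n'/2$ edges, so

$$m'/3\le m'-n'=|E(F)|-|V(F)|\le|V(F)|/(10L).$$

If each of its edges replaced at most $3L$ edges of $F$, we would get $|E(F)|\le0.9|V(F)|$. This is impossible with minimum degree 2, and the claim follows.

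Divide $Q$ into three segments of $L$ nodes, and let $a=(1-q)^L$. Choose which segments are *full*. Each pair of segments is the choice with probability $a^2$, each single segment with probability $a-2a^2$, and the empty set with probability $1-3a+3a^2$. The three events of being full have probability $a$, are pairwise independent, and never all occur.

Keep every node of a full segment. In each other segment, independently, keep nodes with probability $1-q$ each, conditioned on not keeping them all. On any two segments, the nodes are then kept independently with probability $1-q$. Let $A$ be the union of the kept nodes with an independent copy of the set for $F-Q$.

A cycle that meets $Q$ contains all of $Q$, so $F[A]$ is a forest. A path with at most $L$ nodes cannot pass through $Q$. It therefore lies inside $Q$, or it consists of a path in $F-Q$ together with a possibly empty prefix and suffix of $Q$. In both cases it meets at most two segments, and its probability is as stated. ■

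Given a set $H\subseteq V$ such that $G-H$ has no cycle shorter than $3L$, we define a point $(x^0,y^0)$. Its coordinates that involve a node of $H$ are 0. For $i,j\notin H$, put

$$x^0_i=(1-q)^3+q\theta,\qquad y^0_{ij}=(1-q)\,g_{ij}+q\eta.\tag{6}$$

Here $g_{ij}=(1-q)^{2k}$ if $G-H$ has a path with $k\le L$ nodes from $i$ to $j$, and $g_{ij}=0$ otherwise. Such a path is unique.

*Lemma 4:* Suppose that every set $U$ of at most $r\Delta^L$ nodes spans at most $(1+\frac1{10L})|U|$ edges, and that $(1-q)^L\le q\eta$. Then $(x^0,y^0)$ is $r$-locally mixed if $\eta\le\kappa$, and $r$-locally integral if $\eta\le\kappa/r$.

*Proof:* Nodes of $H$ can be appended to any solution as removed nodes, so let $R\subseteq V\setminus H$ with $|R|\le r$. Let $F$ be the subgraph of $G-H$ induced by the nodes fewer than $L$ hops from $R$. It has at most $r\Delta^L$ nodes, so Lemma 3 gives a random set $A$. Form $A'$ by keeping each node of $A$ independently with probability $1-q$.

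Remove the nodes outside $A'$, and assign distance 0 to the pairs connected in $F[A']$ and distance 1 to the others. Restricted to $R$, this is a member of $\mathcal I(R)$. Its mean is

$$\hat x_i=(1-q)^2,\qquad \hat y_{ij}=g_{ij}+e_{ij},$$

where $e_{ij}$ is the probability that $F[A']$ joins $i$ and $j$ by a path with more than $L$ nodes. Given $A$, there is at most one path between them. Hence $0\le e_{ij}\le(1-q)^L\le q\eta$.

On $R$ we have $(x^0,y^0)=(1-q)(\hat x,\hat y)+q(x',y')$, where $x'_i=\theta$ and $y'_{ij}=\eta-(1-q)e_{ij}/q\in[0,\eta]$. Lemma 2 applies to $(x',y')$. ■

### C. Branching

From now until the end of Section IV, $G$ is a uniformly random Δ-regular graph with fixed $\Delta\ge3$. Constants depend only on Δ and β. Put $c=1/(21(\Delta+4))$ and $\lambda=0.95$. Let $P$ be the adjacency matrix divided by Δ.

*Lemma 5:* With high probability:

1. All eigenvalues of $P$ except the largest have absolute value at most λ.
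2. The set $H$ of nodes on cycles of length at most $3c\ln n$ has size at most $\sqrt n$.
3. For every integer $1\le L\le\ln n$, every set $U$ of at most $2^{-L/c}n$ nodes spans at most $(1+\frac1{10L})|U|$ edges.

*Proof:* Friedman's theorem [13] bounds the eigenvalues in the first item by $2\sqrt{\Delta-1}/\Delta+o(1)$ with high probability. For the other items we use a random pairing of $\Delta n$ points, which gives a simple graph with probability bounded away from zero [14]. Any $k\le\Delta n/4$ given pairs all occur with probability at most $(2/(\Delta n))^k$.

The expected number of nodes on cycles of length $k\le 3c\ln n$ is thus at most $(2\Delta)^k$. So $\mathbb E|H|=O(n^{1/7})$, and Markov's inequality gives the second item.

For the third item, let $\delta=1/(10L)$, $u\le2^{-L/c}n$ and $k=\lfloor(1+\delta)u\rfloor+1$. We may assume $2k\le\Delta u$. The expected number of sets of $u$ nodes that span at least $k$ edges is at most

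$$\Big(\frac{en}u\Big)^u2^{\Delta u}(\Delta u)^k\Big(\frac2{\Delta n}\Big)^k=(2^{\Delta+1}e)^u\Big(\frac{2u}n\Big)^{k-u}\le2^{-u}\sqrt{\frac{2u}n}.$$

The last step uses $k-u\ge(1+\delta u)/2$ and $(2u/n)^{\delta/2}\le2^{-\Delta-4}$. The sum over $u$ and $L$ is $o(1)$. ■

Given $r$, we will take $L=\lfloor c\ln(n/r)\rfloor$. Then

$$r\Delta^L\le e^{-L/c}\Delta^Ln\le2^{-L/c}n,\tag{7}$$

so $G$ and $H$ meet the conditions on the graph in Lemma 4.

*Theorem 1:* There is a constant $C$ such that, with high probability, the following holds for all $3\le r\le n/C$. No search tree for $\mathrm{MIP}_{vd}$ with at most $2^r$ leaves proves the bound

$$Cn\,\frac{\ln\ln(n/r)}{\ln(n/r)},$$

even if all VC inequalities and all $r$-local cuts of $\mathrm{MIP}_{vd}$ are permitted.

*Proof:* Put $q=2\ln L/L$ and $\eta=\kappa$. A large $C$ makes $L$ as large as we wish, so we may assume

$$1/L\le q\le\min\{\beta/2,\,1/17\},\qquad(1-q)^L\le L^{-2}\le q\kappa.$$

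By Lemma 4, the point $(x^0,y^0)$ is $r$-locally mixed. It suffices to show that the tree does not prove the bound $17qn$.

*Choosing a leaf.* Draw $s\in\{0,1\}^V$ with $s_v=1$ on $H$, and $s_v=1$ independently with probability $8q$ elsewhere. Since $|H|\le qn$, Markov's inequality gives $\sum_vs_v\le17qn$ with probability at least $1/2$. The tree branches only on $s$, so every outcome satisfies the branching constraints of one leaf. For some leaf, the event $\mathcal E$ that $s$ reaches it and has $\sum_vs_v\le17qn$ has probability at least $2^{-r-1}$.

The mean $\sigma=\mathbb E[s\mid\mathcal E]$ satisfies the branching constraints of that leaf, and $\sum_v\sigma_v\le17qn$. Relative entropy with respect to a product measure is at least the sum of the relative entropies of the marginals. Together with Pinsker's inequality [15], this gives

$$\sum_{v\notin H}2(\sigma_v-8q)^2\le\ln\frac1{\Pr[\mathcal E]}\le r+1.$$

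Hence the set $B=\{v:\sigma_v<4q\}$ has at most $rL^2$ nodes. We will extend σ to a point of the leaf's relaxation.

*Moving the point.* Choose $k\in\{1,\dots,L\}$ uniformly. Let $B_k$ be the set of nodes fewer than $k$ hops from $B$, and let $T_k$ be the set of nodes exactly $k$ hops from $B$. Let $D$ be a random node set, independent of $k$ and specified below. Put $Z=H\cup T_k\cup D$. Every component of $G-Z$ lies inside $B_k$ or is disjoint from it. Modify $(x^0,y^0)$ as follows.

- Set $x_v=0$ for $v\in Z$. Set $y_{ij}=0$ unless $i$ and $j$ lie in one component of $G-Z$.
- In each component inside $B_k$, set all $x_v$ and $y_{ij}$ to 1.
- In the other components, change nothing.

For fixed $k$ and $D$, this is an affine map that sets some coordinates to constants. It sends each $\mathcal M(R)$ into itself. Indeed, every edge meets $Z$ or lies in one component, removed nodes are at distance 1 from all others, and pseudo-metrics bounded by 1 placed at mutual distance 1 form a pseudo-metric. The modified point is therefore $r$-locally mixed.

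It also satisfies (5). If $y_{uv}>0$, then $u$ and $v$ share a component of $G-Z$, and a separating set $S$ contains a node $w$ of that component. Since $x$ is constant on the component, (3) gives $y_{uv}\le x_u=x_w$.

To check (4), note that $y_{ij}\le q$ unless $i,j$ are fewer than $L$ hops apart or both lie in $B_k$. By (7), the number of these exceptional pairs is at most

$$n\Delta^L+n|B|\Delta^L\le2L^22^{-L/c}n^2\le\frac\beta2\binom n2$$

for large $L$. As $q\le\beta/2$, constraint (4) holds.

*Matching σ.* For $v\notin H$, let $\bar x_v$ be the mean of the modified $x_v$ when $D=\emptyset$. Then $\bar x_v=1$ on $B$. Elsewhere $\bar x_v\ge(1-1/L)(1-3q)\ge1-4q$, since $v$ lies in $T_k$ for at most one $k$. In both cases $\bar x_v\ge1-\sigma_v$. Put $v$ in $D$ with probability $1-(1-\sigma_v)/\bar x_v$.

The mean of the modified point now has $s=\sigma$. By convexity and Lemma 1, it satisfies (1)–(5) and all $r$-local cuts. The chosen leaf is not closed. ■

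For $r\le n^{1-\gamma}$ with fixed $\gamma>0$, Theorem 1 is tight up to the factor $\log\log n$, because the plain LP bound is already $\Omega(n/\log n)$. This is the usual flow argument on expanders [16]. By Proposition 1 we may assume all of (2). Run a random walk of $k=\lceil2\ln n/\ln(1/\lambda)\rceil$ steps from a uniform node. Each ordered pair of ends has probability at least $1/(2n^2)$. So the expected distance between the ends is at least $(1-\beta)/4$ by (4), and at most $2k\sum_is_i/n$ by (1) and (2).

## IV. INTEGER DISTANCES

Let $Y$ be the symmetric matrix with unit diagonal and off-diagonal entries $y_{ij}$. For a solution of $\mathrm{IP}_{vd}$, it is the matrix of an equivalence relation and hence positive semidefinite. The inequalities

$$z^\top Yz\ge0,\qquad z\in\mathbb Z^n,\ \|z\|_1\le r,\tag{8}$$

are therefore $r$-local cuts of $\mathrm{IP}_{vd}$. The idea of averaging such inequalities along random walks is due to O'Donnell and Schramm [11].

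*Theorem 2:* With high probability, the following holds for all $\ln^3n\le r\le\sqrt n$. The LP relaxation of $\mathrm{IP}_{vd}$ with all its $r$-local cuts has value $\Theta(n\ln r/\ln n)$. A bound of this order is proved by $O(n^2)$ cuts of the form (8) without branching. It is also proved by a tree with at most $2^{r^2}$ leaves and no cuts.

*Proof:* We first bound the value from above. Take $L=\lfloor c\ln(n/r)\rfloor=\Theta(\ln n)$, $q=2\ln r/L$ and $\eta=\kappa/r$. If $q>\beta/2$, the trivial bound $n$ suffices. Otherwise $(1-q)^L\le r^{-2}\le q\eta$ for large $n$, so the point (6) is $r$-locally integral by Lemma 4. It satisfies (4), because $\sum_{i<j}y^0_{ij}\le q\binom n2+n\Delta^L$ and $\Delta^L=o(n)$. Its cost is at most $3qn+\sqrt n$, and Lemma 1 applies.

For the lower bound, take a point that satisfies the LP relaxation and (8). Given a real vector $z\ne0$, draw $r$ indices independently with probabilities $|z_i|/\|z\|_1$, and add the corresponding unit vectors with the signs of $z$. Applying (8) to this sum and taking expectations gives

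$$z^\top Yz\ge-\|z\|_1^2/(r-1).\tag{9}$$

Let $Q_k=P^k-\mathbf 1\mathbf 1^\top/n$, $f(k)=\operatorname{tr}(YQ_k)/n$ and $b=(1-\beta)/2$. By (4) and (1),

$$f(0)=\frac2{n^2}\sum_{i<j}d_{ij}\ge b,\qquad f(0)-f(1)=\frac2{n\Delta}\sum_{(i,j)\in E}d_{ij}\le\frac2n\sum_is_i.\tag{10}$$

We have $Q_kQ_l=Q_{k+l}$. For $0\le u\le1$, the columns of $Q_k-uQ_0$ have $\ell_1$-norm at most 4. Averaging (9) over them gives

$$f(2k)-2uf(k)+u^2f(0)\ge-16/(r-1).$$

With $\epsilon=16/(b(r-1))$, it follows that

$$f(k)\ge uf(0)\quad\Longrightarrow\quad f(2k)\ge(u^2-\epsilon)f(0).\tag{11}$$

Put $a=\ln(1/\lambda)\ln r/(8\ln n)$, and suppose that $f(1)\ge e^{-a}f(0)$. Let $\ell$ be the least power of 2 that is at least $\ln n/\ln(1/\lambda)$, and let $u_k=e^{-a(2k-1)}$. For $k\le\ell$ we have $u_k\ge r^{-1/2}$. Hence, for $2k\le\ell$ and large $n$,

$$u_k^2-u_{2k}=(e^a-1)u_{2k}\ge ar^{-1/2}\ge\epsilon,$$

where the last step uses $r\ge\ln^3n$. Repeated use of (11) gives $f(\ell)\ge u_\ell f(0)\ge bn^{-1/4}$. On the other hand, by Lemma 5,

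$$f(\ell)\le\frac1n\|Y\|_F\|Q_\ell\|_F\le\sqrt n\,\lambda^\ell\le n^{-1/2}.$$

This is a contradiction for large $n$. So $f(1)<e^{-a}f(0)$, and (10) gives

$$\sum_is_i>t:=bn(1-e^{-a})/2=\Omega(n\ln r/\ln n).$$

By Helly's theorem, at most $\binom{n+1}2+1$ of the inequalities (8) already exclude all LP solutions with $\sum_is_i\le t$. To obtain a tree without cuts, branch on $z^\top Yz\le-1$ or $z^\top Yz\ge0$ for each of them in turn, continuing in the second child. In the first child, branch on all distances within the support of $z$. Each of the at most $2^{\binom r2}$ outcomes violates (2) or gives $z^\top Yz\ge0$, and so is closed. The total number of leaves is $O(n^2)2^{\binom r2}\le2^{r^2}$. ■

Taking $r=\lfloor\sqrt n\rfloor$ shows that $\mathrm{OPT}=\Theta(n)$. Thus Theorems 1 and 2 give the gaps stated in the abstract.

The cuts (8) can be added to $\mathrm{MIP}_{vd}$ without changing its optimum, although they remove some of its feasible solutions. VC inequalities remove feasible solutions too: when $s$ is binary, they force $d$ to be binary. So (8) becomes valid once all VC inequalities are imposed. For this reason, the local cuts in Theorem 1 must be valid for $\mathrm{MIP}_{vd}$ itself.

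## V. CASE STUDY: ERDŐS–RÉNYI NETWORKS

In $G(n,p)$, each edge is present independently with probability $p$. Here we compare the sizes of trees that solve the two formulations exactly.

*Theorem 3:* Let $np/\ln n\to\infty$ and $3\le r=o(np)$. With high probability, $G=G(n,p)$ has the following properties.

1. Every tree that solves $\mathrm{MIP}_{vd}$ has at least $2^{(H_2(\sqrt\beta)-o(1))n}$ leaves, even if all VC inequalities and all $r$-local cuts of $\mathrm{IP}_{vd}$ are permitted. Plain enumeration solves it with $2^{(H_2(\sqrt\beta)+o(1))n}$ leaves.
2. Some tree with $n^{O(1/p)}$ leaves and no cuts solves $\mathrm{IP}_{vd}$.

*Proof:* Let $K=\sqrt\beta\,n+O(1)$ be the largest integer with $\binom K2\le\beta\binom n2$. Put $J=\lceil5/(p\sqrt\beta)\rceil=o(n)$, $k=K+J$ and $t=\mathrm{OPT}-1$. With high probability:

- (P1) For every set $X$ of $J$ nodes, fewer than $K/2$ nodes have no neighbor in $X$.
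- (P2) At least half of the sets of $k$ nodes are connected and dominating.

If (P1) fails, there are disjoint sets of sizes $J$ and at least $K/3$ with no edge between them. This has probability at most $4^ne^{-pJK/3}=o(1)$. A fixed set of $k$ nodes is connected and dominating with high probability, so Markov's inequality gives (P2).

By (P1), a set of $k$ nodes cannot be split into two parts of size at least $J$ with no edge between them. If all its components had fewer than $J$ nodes, a union of them with size in $[J,2J)$ would give such a split. So one component has at least $J$ nodes, and fewer than $J$ nodes lie outside it. That component has more than $K$ nodes. Since removing any $n-K$ nodes gives a disruptor,

$$n-k\le t<n-K.$$

*The sparse metric.* Fix a leaf of a tree that solves the instance. Let $\mathcal L$ be the family of sets from (P2) whose complements satisfy its branching constraints, and suppose that $\mathcal L\neq\emptyset$. Let $x$ be the average of their indicator vectors. Put

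$$w_i=x_i(1-x_i),\qquad W=\sum_iw_i,\qquad y_{ij}=x_ix_j-w_iw_j/r.$$

This point is $r$-locally integral. Given $R$, split its pairs into $r$ matchings and choose one uniformly. Draw binary variables $\xi_i$ with means $x_i$, giving each matched pair covariance $-w_iw_j$ and making all other choices independent. This is possible because $w_iw_j$ is at most both $x_ix_j$ and $(1-x_i)(1-x_j)$. The point with node coordinates $\xi_i$ and pair coordinates $\xi_i\xi_j$ lies in $\mathcal I(R)$, and its mean is $(x,y)$ restricted to $R$.

A connected dominating set meets every separating set $S$. Hence $\sum_{v\in S}x_v\ge1$, and (5) holds. Also $\sum_is_i=n-k\le t$. Since the leaf is closed, Lemma 1 implies that (4) fails. Thus

$$K(K-1)<2\sum_{i<j}y_{ij}\le k^2-(W^2-n)/r.$$

As $k^2-K(K-1)\le3Jn$, we get $W^2\le4rJn=o(n^2)$. By subadditivity of entropy,

$$\log_2|\mathcal L|\le\sum_iH_2(x_i)\le2\sum_i\sqrt{w_i}\le2\sqrt{nW}=o(n).$$

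By (P2), the tree has at least $\binom nk2^{-o(n)}=2^{(H_2(\sqrt\beta)-o(1))n}$ leaves.

Conversely, branch on $s_1,s_2,\dots$ until $t+1$ ones or $n-t$ zeros are fixed. In the second case the nodes fixed to zero contain more than $\beta\binom n2$ connected pairs. These have distance 0 by the proof of Proposition 1, so (4) fails. This tree has $\binom{n+1}{t+1}=2^{(H_2(\sqrt\beta)+o(1))n}$ leaves.

*The integer program.* We argue under the assumption $\sum_is_i\le t$ and stop at any closed node. If a relaxation implies $s_v>0$, we can *force* $s_v=1$ at the cost of one leaf.

We use the following *closing rule*. Suppose that a relaxation implies $s=0$ on two sets $X,X'$ of $J$ nodes, and $d_{ij}=1$ for all $i\in X$, $j\in X'$. By (P1), more than $n-K$ nodes $v$ have neighbors $i\in X$ and $j\in X'$. Each satisfies $1\le d_{iv}+d_{vj}\le2s_v$. Forcing all of them closes the subtree with at most $n+1$ leaves.

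The tree has three stages.

*Stage 1.* Branch on $s_1,s_2,\dots$ until $3J$ zeros are found. If there are fewer, the leaf is closed. For each of these $3J$ nodes in turn, branch on its distances to the earlier ones until a zero is found or none remain. By (2), this determines a partition of the $3J$ nodes, with distance 0 within classes and 1 between them. There are $n^{O(J)}$ outcomes.

If every class has fewer than $J$ nodes, some union of classes has size in $[J,2J)$, and the closing rule applies. Otherwise fix a set $X$ of $J$ nodes in one class, and a node $o\in X$.

*Stage 2.* For each $v\ne o$ in turn, branch on $d_{ov}-s_v\le0$ or $d_{ov}-s_v\ge1$. The second alternative means $s_v=0$ and $d_{ov}=1$. Once it has occurred for $J$ nodes, apply the closing rule to $X$ and those nodes. There are at most $(n+1)^J$ outcomes.

In each remaining outcome, the second alternative occurs on a set $Z$ with $|Z|<J$. On $U=V\setminus Z$, the triangle inequalities through $o$ give $d_{ij}\le s_i+s_j$ for all pairs. If $v\in U$ is adjacent to $z\in Z$, then $1=d_{oz}\le2s_v$, and we force $s_v=1$.

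Put $h=n-t-|Z|\geq 1$, so that $\sum_{i\in U}x_i\ge h$. Unless the node of the tree is already closed, at least $h$ nodes of $U$ have no neighbor in $Z$. Keeping only $Z$ and $h$ such nodes removes $t<\mathrm{OPT}$ nodes. Therefore

$$\binom h2+\mathcal P(G[Z])>\beta\binom n2.\tag{12}$$

*Stage 3.* For each $i\in U$ in turn, branch on the integer inequality

$$\sum_{j\in U\setminus\{i\}}y_{ij}\ge(h-1)x_i.$$

The child that violates it is closed by branching on $s_i$. The inequality is trivial when $x_i=0$, and it follows from $y_{ij}\ge x_j$ when $x_i=1$.

At the last leaf all these inequalities hold. Their sum shows that the pairs within $U$ contribute at least $\binom h2$ to $\sum_{i<j}y_{ij}$. Pairs connected in $G[Z]$ have $y_{ij}=1$. By (12), constraint (4) fails. The whole tree has $n^{O(J)}=n^{O(1/p)}$ leaves. ■

For $\beta=1/4$ and constant $p$, the sparse metric thus needs $2^{n-o(n)}$ leaves, while the integer program needs polynomially many.

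## VI. CONCLUSION

On random regular networks, cuts on up to $n^{1-\gamma}$ nodes improve the LP bound of the sparse metric by at most a factor $O(\log\log n)$, for any fixed $\gamma>0$. With integer distances, cuts on $n^\gamma$ nodes bring the bound within a constant factor of the optimum. On dense random networks, making the distances continuous raises the smallest search tree from polynomial size to the growth rate of enumeration.

These results are asymptotic and concern the best possible trees, so they do not conflict with the speedups observed in [1]. They suggest strengthening the sparse metric with inequalities such as (8), which use the integrality that it gives up. Two questions remain open: whether the factor $\log\log(n/r)$ in Theorem 1 can be removed, and whether a similar lower bound holds for mixed integer split cuts of unrestricted support.
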